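# Computational Limits for Adversarial Linear Contextual Bandits with Drifting Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adversarial linear contextual bandits whose contexts are independent and deviate from a reference distribution by at most $V$ in cumulative total variation. Phoelich, Olkhovskaya and Van Erven [2026] obtain regret $\tilde O(d^3\sqrt{T\log K}+d^{5/2}V)$ in this setting. We ask how far the factor in front of $V$ can be reduced. With unlimited computation it is at most $1$. For efficient algorithms we show that it must be polynomial in $d$, although every loss is exactly linear and observed without noise. Specifically, we rule out regret $\mathrm{poly}(d,\log(KT))\sqrt T+\tilde O(d^\gamma V)$:

1. for every $\gamma<1/2$, unconditionally, if contexts are accessed through polynomially many calls to a linear optimization oracle;
2. for every $\gamma<1/2$ in polynomial time, assuming the hardness of learning parity with noise, on succinctly described contexts that admit polynomial-time linear optimization;
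3. for every $\gamma<1/4$ in polynomial time, assuming the $k$-part bipartite planted clique conjecture, if the actions are listed explicitly.

The first bound is tight for learners that know $V$, approximately know the reference distribution, and are charged only for oracle calls. All three bounds come from one construction, in which a few drifting rounds cancel the low-order moments that would reveal a good action.

## 1 Introduction

In an adversarial linear contextual bandit, a learner is repeatedly offered a random set of actions in $\mathbb R^d$. It picks one and observes its inner product with a loss vector that an adversary fixed in advance [Neu and Olkhovskaya, 2020]. For i.i.d. action sets, regret $\mathrm{poly}(d)\sqrt T$ is attainable in polynomial time [Liu et al., 2023, Van Erven et al., 2025].

Phoelich et al. [2026] let the distribution of the action sets drift, at the price of an additional term $\tilde O(d^{5/2}V)$. The factor $d^{5/2}$ determines how much drift can be tolerated: their guarantee is vacuous once a $d^{-5/2}$ fraction of the contexts comes from a different source. The factor is inherited from a subroutine, so one might hope to remove it with a better subroutine or a different approach. Statistically nothing prevents this. An exponential-time method has regret $V+\tilde O(d\sqrt T)$ (Theorem 1).

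**Main Contributions** We show that the obstacle is computational. We allow the $\sqrt T$ term an arbitrary polynomial factor and bound the exponent of $d$ in front of $V$.

| Access to contexts | Resources | Exponent | Assumption |
|---|---|---|---|
| Full | unlimited | $0$ | none |
| Optimization oracle | polynomially many calls | $\ge 1/2$ | none |
| Short descriptions, easy to optimize over | polynomial time | $\ge 1/2$ | learning parity with noise |
| Explicit lists | polynomial time | $\ge 1/4$ | $k$-part bipartite planted clique |

The second row is tight when $V$ and an approximation of the reference distribution are known. One oracle call per round then gives exponent $1/2$, with unlimited computation. To our knowledge, these are the first computational lower bounds on the cost of context drift.

**Approach** In most rounds a secret action is slightly better than all the others. The other actions are weakly correlated with it, so their losses carry a trace from which regression would recover it. In a small fraction of rounds we withdraw the secret action and use a large loss vector that cancels this trace. Noiseless feedback reveals more than means, so we cancel all moments up to a high order. We then show that the resulting interaction can be simulated without knowing the secret. The simulation needs only action sets in which the presence of the secret action is slightly biased by a polynomial in its coordinates. Noisy parities and planted bicliques both supply such sets.

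**Related Work** A factor $\sqrt d$ is known to be necessary for misspecified linear bandits [Du et al., 2020, Lattimore et al., 2020], and we borrow the use of nearly orthogonal actions from those works. Liu et al. [2024] match this factor for adversarial losses under weak corruption, and Di and Gu [2026] study strong corruption. In those models the adversary alters the feedback and the lower bounds are statistical. By Theorem 1 they do not carry over to context drift.

Computational barriers are known for fully adversarial action availability [Kanade and Steinke, 2014] and for online learning with optimization oracles [Hazan and Koren, 2016]. Golowich et al. [2024] use noisy parities to prove hardness in reinforcement learning.

Our proofs use several existing devices: moment matching to hide a direction [Diakonikolas et al., 2017], an extra coordinate that injects noise [Shamir, 2015], key-dependent shifts of parity samples [Applebaum et al., 2009], cloning of planted instances [Brennan et al., 2018], and soft decoding of Reed–Solomon codes concatenated with Hadamard codes [Guruswami and Sudan, 1999, 2000].

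## 2 Main Results

### 2.1 General Setting

An *instance* consists of loss vectors $\theta_1,\dots,\theta_T$ with $\|\theta_t\|_2\le\sqrt d$ and distributions $Q,P_1,\dots,P_T$ on contexts. A context is a nonempty set of at most $K$ actions in the unit ball of $\mathbb R^d$. We require $\langle a,\theta_t\rangle\in[0,1]$ for every $t$ and every action $a$ that can occur under any of these distributions. Phoelich et al. [2026] use boundedness in this form in the proof of their Lemma 3.

The contexts $\mathcal A_t\sim P_t$ are independent. In round $t$ the learner picks $a_t\in\mathcal A_t$ and observes $\ell_t=\langle a_t,\theta_t\rangle$. Its regret against a policy $\pi$ is
$$\mathrm{Reg}_T(\pi)=\sum_{t=1}^T\langle a_t-\pi(\mathcal A_t),\theta_t\rangle .$$
We write $\pi^*$ for a policy of least expected cumulative loss, and $\pi_\phi(\mathcal A)=\arg\min_{a\in\mathcal A}\langle a,\phi\rangle$, with lexicographic tie-breaking.

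Let $\mathrm{TV}(P,Q)=\int|p-q|$, and let $V$ be an upper bound on $\sum_t\mathrm{TV}(P_t,Q)$. Algorithms may use $d,K,T$ and $V$. An *informed* algorithm also receives a context distribution $Q_0$ with $\mathrm{TV}(Q_0,Q)\le 1/(dT)$.

An algorithm has **drift exponent** $\gamma\ge0$ if there is an integer $C\ge1$ such that, on every instance with $T\ge2$,
$$\mathbb E\,\mathrm{Reg}_T(\pi^*)\le C\big(d\log(KT)\big)^C\sqrt T+C\,d^\gamma\log^C(dT)\,V.\tag{1}$$
Theorem 4 of Phoelich et al. [2026] with $\delta=1/T$ gives drift exponent $5/2$. By the same choice of $\delta$, ruling out (1) also rules out the corresponding high-probability bounds.

### 2.2 Unlimited Computation

**Theorem 1.** *There is an algorithm, using neither $Q$ nor $V$, such that with probability at least $1-\delta$,*
$$\mathrm{Reg}_T(\pi^*)\le V+O\big(d\sqrt{T\log(dT/\delta)}\big).$$

This baseline combines known tools: exponential weights over a net of linear policies [Liu et al., 2023] and the bonus of Bartlett et al. [2008]. The proof is in Appendix A.1.

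### 2.3 Contexts Given by an Oracle

Suppose the learner accesses contexts only through an oracle. In round $t$, given $\phi\in\mathbb R^d$ and $s\le t$, the oracle returns $\pi_\phi(\mathcal A_s)$.

**Theorem 2.** *For every $\gamma<1/2$ there is an $\eta>0$ such that no algorithm making at most $2^{d^\eta}\mathrm{poly}(d,T,\log K)$ oracle calls has drift exponent $\gamma$. This holds even for informed algorithms with unlimited computation.*

**Proposition 3.** *An informed algorithm with unlimited computation attains drift exponent $1/2$ with one oracle call per round.*

The proposition follows from Liu et al. [2024]; see Appendix A.2.

### 2.4 Succinctly Described Contexts

The barrier persists when the learner sees each context in full. The *learning parity with noise* (LPN) assumption concerns a uniform $f\in\mathbb F_2^n$ and independent samples $(a,\,a\cdot f+e)$, with $a$ uniform and $e\sim\mathrm{Bernoulli}(1/4)$. It states that no polynomial-time algorithm recovers $f$ with non-negligible probability.

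**Theorem 4.** *For every $\gamma<1/2$ there is a family of contexts, each described by $O(d)$ bits, with the following properties.*

1. *Exact linear optimization over a context takes polynomial time, given its description.*
2. *Under the LPN assumption, no algorithm running in time $\mathrm{poly}(d,T)$ has drift exponent $\gamma$ on instances with contexts from this family. This holds even if $Q$ is within $1/(dT)$ of the uniform distribution on descriptions.*

### 2.5 Explicitly Listed Contexts

Consider a uniformly random $m\times n$ sign matrix whose columns are split into $T$ equal blocks. To plant a biclique, choose a uniform set $S$ of $s$ rows and one uniform column in each block, and set the entries where they meet to $+1$. The *$k$-part bipartite planted clique conjecture* [Brennan and Bresler, 2020, Conjecture 2.3] implies that no polynomial-time test distinguishes the uniform and planted matrices with error $o(1)$ when $m,n$ are polynomially related, $s=o(\sqrt m)$ and $T=o(\sqrt n)$.

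**Theorem 5.** *Suppose contexts are given as lists of actions. Under this conjecture, no algorithm running in time $\mathrm{poly}(d,K,T)$ has drift exponent $\gamma<1/4$.*

## 3 Construction

Throughout, $m\to\infty$ along powers of $4$, and $d=2m+1$. *Negligible* means $m^{-\omega(1)}$, uniformly over the secret.

### 3.1 Hiding Schemes

A *signature* is a vector $x\in\mathbb R^m$ with $\|x\|_2\le\sqrt m$. A *mask* is an $m\times m$ diagonal sign matrix. A set $X$ of signatures and a mask $D$ define the context
$$\mathcal A(X,D)=\Big\{\tfrac12\big(1,\;x/\sqrt m,\;Dx/\sqrt m\big):x\in X\Big\}.$$
We treat the description or ordering of a set as part of the set.

A *hiding scheme* consists of numbers $\beta\in[1,m]$ and $R$, an efficiently samplable distribution of masks, and a collection of secrets $v\in[-1,1]^m$ with $\|v\|_2\le\beta$. Each secret comes with two distributions $H_0,H_1$ on nonempty sets of at most $K\le e^{m^3}$ signatures. Put $H=(H_0+H_1)/2$. The following must hold except with negligible probability.

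- **(H1)** For $X\sim H_0$, every $x\in X$ has $|\langle x,v\rangle|\le\beta$.
- **(H2)** For $X\sim H_1$, some $x\in X$ has $\langle x,v\rangle\ge R\beta$.
- **(H3)** For $X\sim H$ and independent masks $D,D'$, every $x\in X$ has $|\langle Dx,D'v\rangle|\le\beta$.

Call $x$ a *hit* if $\langle x,v\rangle>\beta$. For $g\in[-1,1]$ define
$$H[g]=\tfrac{1+g}2H_0+\tfrac{1-g}2H_1=H+g\,(H_0-H).$$
A *monomial sampler* takes a monomial $M$ in $m$ variables and a sign $\pm$. It returns a fresh draw from $H[\pm c_MM(v)]$, where $c_M\in[3^{-1-\deg M},1]$ is known.

### 3.2 Parameters and Interpolation Weights

Given the constant $C$ in (1) and $\eta\in(0,1)$, set $C_1=4C+1$, $J=\lceil(C_1+1)/\eta\rceil$, and
$$\kappa=\lceil m^\eta\rceil,\quad \sigma=m^{-3J},\quad \varepsilon=m^{-6J^2},\quad T=\frac{m^{2C_1}}{\varepsilon^2},\quad V=4\varepsilon T,\quad w=\frac v{\kappa\beta}.$$
Let $\mathcal G=\{k\in\mathbb Z^m:\|k\|_1\le J\}$ and $\mu=1/(2|\mathcal G|)$. For a polynomial $\lambda$, let $\|\lambda\|_{\rm c}$ be the sum of the absolute values of its coefficients.

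**Lemma 6.** *One can compute in time $\mathrm{poly}(m)$ polynomials $(\lambda_k)_{k\in\mathcal G}$ of degree at most $J$, with $\Lambda:=\sum_k\|\lambda_k\|_{\rm c}\le(4m/\sigma)^J$, such that for all $v$ and all polynomials $p$ of degree at most $J$,*
$$p(w)=\sum_{k\in\mathcal G}\lambda_k(v)\,p(\sigma k).\tag{2}$$

The proof is in Appendix B. Since $|\mathcal G|\le(2m+1)^J$,
$$\varepsilon\Lambda/\mu=O(m^{2J-3J^2})=o(1).\tag{3}$$

Let $\psi$ be the density of the average of $J+3$ independent uniform variables on $[1/4,3/4]$. It has $J+1$ bounded continuous derivatives.

### 3.3 The Hard Environment

Given $v$, the rounds are i.i.d. Each round draws a mask $D$ and one of the following kinds. It then draws $X$ and $y$ independently and presents $\mathcal A(X,D)$.

| Kind | Probability | $X$ | $y$ | Loss vector | Loss of signature $x$ |
|---|---|---|---|---|---|
| blank | $1/2$ | $H$ | uniform on $[0,1]$ | $2(y,0,0)$ | $y$ |
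| node $k\in\mathcal G$ | $\mu-\varepsilon\lambda_k(v)$ | $H$ | $\psi$ | $2(y,\sqrt m\,\sigma k,0)$ | $y+\langle x,\sigma k\rangle$ |
| drifting | $\varepsilon$ | $H_0$ | $\psi$ | $2(y,0,\sqrt m\,Dw)$ | $y+\langle x,w\rangle$ |

The probabilities are nonnegative by (3), and they sum to one by (2) with $p=1$. The mask ensures that the large loss vector of a drifting round gives bounded losses in the other contexts too.

### 3.4 The Simulator

The simulator has no drifting rounds. It plays a blank round with probability $1/2$ and each node $k$ with probability $\mu$. Masks and loss vectors are as above, but at node $k$ it draws
$$X\sim H[\varepsilon\lambda_k(v)/\mu].$$

Each round needs only one call to a monomial sampler. To sample from $H[g(v)]$ for a polynomial $g=\sum_Mg_MM$, choose $M$ with probability $|g_M|/c_M$ and use the sign of $g_M$. With the remaining probability, use $M=1$ and a uniform sign. By (3) these probabilities are valid for $g=0$ and $g=\varepsilon\lambda_k/\mu$. The output has the right law because $H[\cdot]$ is affine.

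The simulator has no other access to $v$, and it computes the feedback from the played action alone. Time-bounded algorithms read real numbers to polynomially many bits, which the simulator can generate with negligible error.

## 4 Analysis

### 4.1 General Extraction Lemma

**Lemma 7.** *Consider a hiding scheme with $R\ge m^{\gamma+2\eta}$. Suppose an algorithm satisfies (1) on all instances whose contexts come from the scheme. When it is run against the simulator, with probability $1-o(1)$ it plays a hit in at least $T/3$ rounds. If $H$ does not depend on $v$, the algorithm may be informed, with $Q_0$ the law of $\mathcal A(X,D)$ for $X\sim H$.*

We first derive the three lower bounds and then prove the lemma in Section 4.3.

### 4.2 Instantiating the Three Models

The first two models use the same code. Put $\eta=(1/2-\gamma)/4$, $q=\sqrt m$ and $r=\lceil m^\eta\rceil$. Identify $\mathbb F_q$ additively with $\mathbb F_2^{\log_2q}$. For a polynomial $f$ over $\mathbb F_q$, define $c_f\in\{\pm1\}^m$ by
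$$c_f(\alpha,\zeta)=(-1)^{\zeta\cdot f(\alpha)},\qquad\alpha,\zeta\in\mathbb F_q .$$
Let $\mathcal C$ and $\mathcal C^+$ consist of the words with $\deg f<r$ and $\deg f<2r$, respectively. We have $\langle c_f,c_g\rangle=q\cdot\#\{\alpha:f(\alpha)=g(\alpha)\}$, so distinct words of $\mathcal C^+$ have inner product in $[0,2rq]$. Set
$$\tau=\lceil\sqrt{2rq}\,\rceil+2,\qquad\beta=2\tau^2\ge2rq,\qquad R=m/\beta=\Omega(m^{\gamma+3\eta}).$$
The secret $v=c_{f^*}$ is uniform in $\mathcal C$, and the diagonal of a mask is uniform in $\mathcal C^+$. Then $DD'v$ is uniform in $\mathcal C^+$, so it lies outside $\mathcal C$ except with probability $q^{-r}$. This gives (H3) for all signatures in $\mathcal C$.

**Oracle access (Theorem 2).** Let $H$ be the law of $\{0\}$ together with a uniformly random subset of $\mathcal C$. Let $H_1$ and $H_0$ be this law conditioned on $v\in X$ and on $v\notin X$. Properties (H1)–(H3) hold, $H$ does not depend on $v$, and the only hit is $v$. Suppose an algorithm with at most $N$ oracle calls has drift exponent $\gamma$. By Lemma 7 it plays $v$ in the simulation with probability $1-o(1)$.

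Implement an oracle call by inspecting the elements of $\mathcal C\cup\{0\}$ in the order of the objective, until one is found in the queried set. Consider a null run of the simulator in which every set is drawn from $H$. This run is independent of $v$. The first inspection of a word in a given set succeeds with probability $1/2$. Hence at most $2N+T$ distinct words are inspected or played in expectation.

The actual run differs from the null run only in the membership of $v$, so the two can be coupled to agree until $v$ is inspected or played. The probability of playing $v$ is therefore at most $(2N+T)/q^r$. This is $o(1)$ for $N=2^{d^\eta}\mathrm{poly}(m)$, a contradiction. ∎

**Succinct descriptions (Theorem 4).** We add a polytope of actions to the code. It contains no hits, but it makes optimization easy.

**Lemma 8.** *There is a rational polytope $\mathcal B\subset\{x:\|x\|_2\le2\tau\}$ with $e^{O(m^2\log m)}$ vertices such that $|\langle x,c\rangle|\le\beta$ for all $x\in\mathcal B$ and $c\in\mathcal C^+$. Given a rational $z$, one can find in polynomial time a vertex maximizing $\langle z,\cdot\rangle$ over $\mathcal B$, together with all $c\in\mathcal C$ for which $\langle z,c\rangle$ exceeds that maximum.*

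The proof is in Appendix C. Identify the polynomials of degree less than $r$ with $\mathbb F_2^n$, where $n=r\log_2q$. For $u\in\mathbb F_2^n$ and $b\in\mathbb F_2$ let
$$X_{u,b}=\mathrm{vert}(\mathcal B)\cup\{c_f\in\mathcal C:u\cdot f=b\}.$$
Our family consists of the contexts $\mathcal A(X_{u,b},D)$, described by $(u,b,D)$. A linear objective on such a context is an affine objective on $X_{u,b}$. To optimize it, apply Lemma 8, discard the listed words with $u\cdot f\ne b$, and take the best remaining candidate. This proves part 1.

Under both $H_1$ and $H_0$ let $u$ be uniform, with $b=u\cdot f^*$ and $b=u\cdot f^*+1$, respectively. Then $H$ is uniform, (H1)–(H3) hold, and the only hit is $v$.

Every coordinate of $c_f$ is a character of $f$. So for each monomial $M$ we can compute $u_M$ with $M(c_f)=(-1)^{u_M\cdot f}$ for all $f$. Given an LPN sample $(a,\,a\cdot f^*+e)$ and a bit $b_0$ of our choice, output
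$$u=a+u_M,\qquad b=(a\cdot f^*+e)+b_0 .$$
Then $u$ is uniform and independent of $e$, and
$$(-1)^{b+u\cdot f^*}=(-1)^{b_0+e}M(v).$$
The output has law $H[-(-1)^{b_0}M(v)/2]$, so this is a monomial sampler with $c_M=1/2$.

By Lemma 7, a polynomial-time algorithm with drift exponent $\gamma$ plays $c_{f^*}$ in a uniformly chosen round with probability at least $1/3-o(1)$. Linear algebra recovers $f^*$ from $c_{f^*}$. Since $m=\mathrm{poly}(n)$, this contradicts the LPN assumption. ∎

**Explicit lists (Theorem 5).** Put $\eta=(1/4-\gamma)/4$, $s=\lfloor m^{1/2-2\eta}\rfloor$ and $K=T^2$. This is not circular, because $T$ depends only on $m,C,\eta$. The secret is $v=\mathbf 1_S$ with $|S|=s$, and masks are uniform.

Under $H_0$ the list consists of $K$ independent uniform sign vectors. Under $H_1$, the vector at one uniform position is *planted*: its coordinates remain independent, but those in $S$ have mean $1/3$. Hoeffding's inequality gives (H1)–(H3) with $\beta=\lceil\sqrt s\log m\rceil$ and $R=s/(4\beta)\ge m^{\gamma+2\eta}$.

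Take an $m\times TK$ biclique instance with $T$ blocks, noting that $T=o(\sqrt{TK})$. Each sampler call uses one block. Let $U$ be uniform on $\{\pm1\}^2$, and let $B$ be the law of two independent signs of mean $1/3$. Since $B\le2U$, we may replace each entry $+1$ by a pair drawn from $B$, and each entry $-1$ by a pair drawn from $2U-B$. A uniform entry becomes a uniform pair. Each column thus yields two independent vectors $x,x'$, which are both planted or both uniform.

Given a monomial $M$ with variable set $I$ and a sign $\pm$, keep $x$ if $\prod_{i\in I}x_i'=\mp1$. Otherwise replace it by a fresh uniform vector. Unplanted vectors stay uniform, and the planted one survives with probability $(1\mp3^{-|I|}M(v))/2$. This is a monomial sampler with $c_M=3^{-|I|}$.

Run the simulation, enforcing the algorithm's time bound and the feasibility of its moves. Let $x_t$ be the signature played in round $t$. Declare "planted" if the $s$ largest coordinates of $\sum_tx_t$ sum to at least $Ts/13$.

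*Planted case.* Except with negligible probability, all planted signatures have $\langle x,v\rangle\ge s/4$ and all others have $|\langle x,v\rangle|\le\beta$. By Lemma 7, with probability $1-o(1)$,
$$\sum_t\langle x_t,\mathbf 1_S\rangle\ge Ts/12-T\beta\ge Ts/13 .$$

*Uniform case.* The lists $X_t$ are i.i.d. and uniform. For each $S'$ of size $s$, the variables $\max_{x\in X_t}\langle x,\mathbf 1_{S'}\rangle$ are independent, lie in $[-s,s]$, and have mean at most $\beta+o(1)\le s/26$. By Hoeffding's inequality and a union bound over $S'$, the test errs with probability at most $2^me^{-\Omega(T)}=o(1)$.

The test contradicts the conjecture. ∎

### 4.3 Proof of Lemma 7

Fix $v$. Outside valid instances the algorithm might exceed its budget or make an infeasible move. For the analysis, replace any such move by a fixed feasible one. Steps 1 and 3 show that this happens with probability $o(1)$ in both environments.

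**Step 1: the hard environment is nearly a mixture of instances.** Let $\omega$ record the kinds of all rounds, all loss vectors, and the masks of the drifting rounds. Given $\omega$, the contexts are independent, with laws $P_t^0$. In non-drifting rounds $P^0_t=Q_0$, the law of $\mathcal A(X,D)$ for $X\sim H$. For large $m$ we have $\|\theta_t\|_2^2\le4(1+m/\kappa^2)\le d$.

Call a context *admissible* if all its actions have loss in $[0,1]$ under each of $\theta_1,\dots,\theta_T$. Let $\xi(\omega)$ be the sum of the probabilities of inadmissibility under $Q_0,P_1^0,\dots,P_T^0$.

Blank and node loss vectors never violate admissibility, because $|\langle x,\sigma k\rangle|\le\sigma J\sqrt m\le1/4$. The loss vector of a drifting round $t$ assigns loss $y_t+\langle Dx,D_tw\rangle$ to signature $x$ under mask $D$. Except with negligible probability, this inner product is at most $1/\kappa\le1/4$ in absolute value throughout a context. For the context of round $t$ this is (H1). For any other context it follows from (H3) and $H_0\le2H$. Hence $\mathbb E\,\xi$ is negligible.

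By the Markov and Chernoff inequalities, except with negligible probability, $\xi\le(dT)^{-2}$ and at most $2\varepsilon T$ rounds are drifting. For such $\omega$, condition $Q_0$ and each $P_t^0$ on admissibility to obtain $Q$ and $P_t$. This is an instance with $\sum_t\mathrm{TV}(P_t,Q)\le4\varepsilon T=V$ and $\mathrm{TV}(Q_0,Q)\le1/(dT)$. Its contexts can be coupled to equal the unconditioned ones with probability at least $1-\xi$.

Let $\pi^v$ choose a signature $x^*$ maximizing $\langle x,v\rangle$. By the definition of $\pi^*$, the bound (1) also holds against $\pi^v$. Now $d\log(KT)=O(m^4)$, $\sqrt T=\varepsilon Tm^{-C_1}$ and $R/\kappa\ge m^{\gamma+\eta}/2$. Regret never exceeds $2\sqrt d\,T$ in absolute value, so the exceptional events contribute $o(1)$. In the hard environment we therefore have
$$\mathbb E\,\mathrm{Reg}_T(\pi^v)\le O\big(m^\gamma\log^C(m)\,\varepsilon T\big)=o(\varepsilon TR/\kappa).\tag{4}$$

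**Step 2: low regret forces hits.** Condition on the past and on the algorithm's random seed, so that its next signature $x$ is a function of $(X,D)$. Put $\Delta=\langle x^*-x,w\rangle$, which lies in $[0,2\sqrt m/\kappa]$. The symmetry of $\mathcal G$ and (2) give
$$\sum_k(\mu-\varepsilon\lambda_k(v))\,\sigma k=-\varepsilon w .$$
The expected regret of the round is therefore
$$\varepsilon\,\mathbb E_H\Delta-\varepsilon\,\mathbb E_{H_0}\Delta=\frac\varepsilon2\big(\mathbb E_{H_1}\Delta-\mathbb E_{H_0}\Delta\big)\ge\frac\varepsilon{2\kappa}\big((R-1)p_t-3\big).$$
Here $p_t$ is the probability that $x$ is not a hit when $X\sim H_1$, and the inequality uses (H1) and (H2). Comparing with (4) gives $\sum_t\mathbb E\,p_t=o(T)$.

View a draw from $H$ as a fair choice between $H_0$ and $H_1$. Each round then uses $H_1$ independently with probability $(1-\varepsilon)/2$. With probability $1-o(1)$ there are at least $0.4T$ such rounds. The expected number of them without a hit is $o(T)$. By Markov's inequality there are at least $T/3$ hits with probability $1-o(1)$.

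**Step 3: the simulation is faithful.** It remains to show that the transcripts of the two environments are at total variation distance $o(1)$. In both, replace $H_0$ by its conditioning on the event in (H1), and redefine $H$ accordingly. This changes each law negligibly.

Fix the seed, the past and the mask. Let $\rho=dH_0/dH\in[0,2]$. For a set $X$, the signature $x$ played on it, and a feedback value $\ell$, put $F(u)=\psi(\ell-\langle x,u\rangle)$. In both environments $\ell\in[0,1]$. With respect to $H$ times Lebesgue measure, the pair $(X,\ell)$ has densities
$$p_{\rm hard}=\tfrac12+\sum_k\big(\mu-\varepsilon\lambda_k(v)\big)F(\sigma k)+\varepsilon\rho(X)F(w),$$
$$p_{\rm sim}=\tfrac12+\sum_k\big(\mu+\varepsilon\lambda_k(v)(\rho(X)-1)\big)F(\sigma k)\ \ge\ \tfrac12 .$$
Their difference is an interpolation error:
$$p_{\rm hard}-p_{\rm sim}=\varepsilon\rho(X)\Big(F(w)-\sum_k\lambda_k(v)F(\sigma k)\Big).$$

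By (2), the degree-$J$ Taylor polynomial of $F$ at $0$ contributes nothing to the bracket. The Taylor remainder at $u$ is $O(|\langle x,u\rangle|^{J+1})$. Wherever $\rho(X)>0$ we have $|\langle x,w\rangle|\le1/\kappa$, so there the bracket is
$$O\big(\kappa^{-J-1}+\Lambda(\sigma J\sqrt m)^{J+1}\big)=O\big(m^{-\eta J}+\sigma m^{2J}\big)=O(m^{-C_1-1}).$$
The Kullback–Leibler divergence of one round is at most
$$\int\frac{(p_{\rm hard}-p_{\rm sim})^2}{p_{\rm sim}}=O(\varepsilon^2m^{-2C_1-2}).$$
By the chain rule, the divergence over $T$ rounds is $O(m^{-2})$. Pinsker's inequality completes the proof. ∎

## 5 Conclusion

Context drift has a dimension-free statistical cost. Its cost is polynomial in the dimension for oracle-efficient learners and, under the stated hardness assumptions, for polynomial-time learners. The $d^{5/2}V$ term of Phoelich et al. [2026] may well be improvable, but in these models it cannot be made dimension-free.

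Our hard instances have a horizon that is a high-degree polynomial in $d$, and $V=\mathrm{poly}(d)\sqrt T$. They exclude guarantees of the form (1), but do not determine the optimal regret for every pair $(T,V)$. We also do not determine the optimal exponent for polynomial time, since the algorithm of Proposition 3 is efficient only in oracle calls. In particular, the exponent for explicit lists may exceed $1/4$.

## A Proofs for Section 2

### A.1 Proof of Theorem 1

Let $\Phi$ be a $1$-net of the ball of radius $T\sqrt d$, with $|\Phi|\le(3T\sqrt d)^d$. Choose $\bar\phi\in\Phi$ within distance $1$ of $\sum_t\theta_t$. The functions
$$f_t(\mathcal A)=\langle\pi_{\bar\phi}(\mathcal A)-\pi^*(\mathcal A),\theta_t\rangle\in[-1,1]$$
satisfy $\sum_tf_t(\mathcal A)\le2$ for every $\mathcal A$. Hence
$$\sum_t\mathbb E_{P_t}f_t\le\sum_t\mathbb E_Qf_t+V\le V+2.\tag{5}$$
By Hoeffding's inequality, $\sum_tf_t(\mathcal A_t)\le V+2+\sqrt{2T\log(3/\delta)}$ with probability at least $1-\delta/3$. It remains to compete with $\pi_{\bar\phi}$.

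Put $L=\log(3|\Phi|/\delta)$ and $\alpha=\sqrt{L/(dT)}$. We may assume $2d\alpha\le1/2$, since otherwise the claim is trivial. The algorithm maintains a distribution $q_t$ on $\Phi$, initially uniform. With probability $2d\alpha$ it plays from a G-optimal design on $\mathcal A_t$. Otherwise it plays $b_{t,\phi}=\pi_\phi(\mathcal A_t)$ for $\phi\sim q_t$.

Let $\mathbb E_t$ condition on the past and on $\mathcal A_t$. Let $\Sigma_t=\mathbb E_t[a_ta_t^\top]$, inverted on the span of $\mathcal A_t$. The update is
$$z_{t,\phi}=b_{t,\phi}^\top\Sigma_t^{-1}a_t\ell_t,\qquad h_{t,\phi}=b_{t,\phi}^\top\Sigma_t^{-1}b_{t,\phi},\qquad q_{t+1,\phi}\propto q_{t,\phi}\,e^{-\alpha(z_{t,\phi}-\alpha h_{t,\phi})}.$$
The design guarantees $|z_{t,\phi}|,h_{t,\phi}\le1/(2\alpha)$. Moreover,
$$\mathbb E_tz_{t,\phi}=\langle b_{t,\phi},\theta_t\rangle,\qquad\mathbb E_tz_{t,\phi}^2\le h_{t,\phi},\qquad\langle q_t,h_t\rangle\le2d .$$
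With $S_t=\langle q_t,z_t^2\rangle$, the second-order bound for exponential weights gives
$$\sum_t\big(\langle q_t,z_t\rangle-2\alpha S_t\big)\le\sum_t(z_{t,\bar\phi}-\alpha h_{t,\bar\phi})+L/\alpha+3\alpha dT.\tag{6}$$

Since $e^u\le1+u+u^2$ for $u\le1$, any adapted sequence with $\alpha Y_t\le1$ satisfies
$$\sum_tY_t\le\sum_t\big(\mathbb E_tY_t+\alpha\mathbb E_tY_t^2\big)+L/\alpha$$
with probability at least $1-\delta/3$. We apply this twice.

- For $Y_t=z_{t,\bar\phi}$, it bounds the sum on the right of (6) by $\sum_t\langle b_{t,\bar\phi},\theta_t\rangle+L/\alpha$.
- For $Y_t=(\ell_t-\langle q_t,z_t\rangle+2\alpha S_t)/2$, we have $|Y_t|\le1/2+\sqrt{S_t}\le1/\alpha$, $\mathbb E_tY_t\le3\alpha d$ and $\mathbb E_tY_t^2=O(d)$. So $\sum_t\ell_t$ exceeds the left side of (6) by at most $O(\alpha dT+L/\alpha)$.

Together these give $\mathrm{Reg}_T(\pi_{\bar\phi})\le O(\sqrt{dTL})$. ∎

### A.2 Proof of Proposition 3

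We use Theorem 5.1 of Liu et al. [2024]. It concerns an adversarial linear bandit with a fixed action set in the unit ball, $\|\theta_t\|_2\le\sqrt d$, and linear losses, corruptions and noise in $[-1,1]$. Suppose that for every action the mean feedback in round $t$ is within $\epsilon_t$ of its linear loss, and that a bound $C_\infty\ge\sum_t\epsilon_t$ is known. Then their algorithm has regret $\tilde O(d\sqrt T+\sqrt d\,C_\infty)$ in the linear losses, with probability $1-\delta$.

Run it with $\delta=1/T$ on the vectors $\Psi(\phi)=\mathbb E_{Q_0}\pi_\phi(\mathcal A)$ for $\phi\in\Phi$, halving the losses to meet the normalization. When it selects $\Psi(\phi)$, play $\pi_\phi(\mathcal A_t)$, which takes one oracle call. The mean loss is within $\mathrm{TV}(P_t,Q)+1/T$ of $\langle\Psi(\phi),\theta_t\rangle$, so we may take $C_\infty=V+1$. Passing back to the true losses costs at most $2(V+1)$, and (5) passes from $\pi_{\bar\phi}$ to $\pi^*$. ∎

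## B Proof of Lemma 6

Let $L=1/(\sigma\kappa\beta)\in[1,1/\sigma]$, so that $w=\sigma Lv$. Newton's forward difference formula for $u\mapsto p(\sigma u)$ reads
$$p(w)=\sum_{\alpha\in\mathbb N^m,\,|\alpha|\le J}\ \prod_{i=1}^m\binom{Lv_i}{\alpha_i}\sum_{0\le k\le\alpha}(-1)^{|\alpha-k|}\binom\alpha k\,p(\sigma k).$$
Let $\lambda_k(v)$ be the coefficient of $p(\sigma k)$, or zero if $k$ has a negative entry. As a polynomial in $v_i$,
$$\Big\|\binom{Lv_i}{a}\Big\|_{\rm c}\le\prod_{j=0}^{a-1}\frac{L+j}{j+1}\le L^a .$$
There are at most $(2m)^J$ multi-indices $\alpha$, and $\sum_{k\le\alpha}\binom\alpha k\le2^J$. Hence $\Lambda\le(4mL)^J\le(4m/\sigma)^J$. Since $J$ is constant, all coefficients can be computed in polynomial time. ∎

## C Proof of Lemma 8

We use two published results.

- *Weighted decoding* [Guruswami and Sudan, 1999]. Given nonnegative integer weights $W$ on $\mathbb F_q^2$, one can list all $f$ of degree at most $k$ with $\sum_\alpha W(\alpha,f(\alpha))>(k\sum W^2)^{1/2}$, in time polynomial in $q$ and $\sum W$.
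- *Optimization from separation* [Grötschel et al., 1988, Sections 6.4–6.5]. Suppose a nonempty rational polytope is defined by inequalities of polynomial bit size and has a polynomial-time separation routine. Then one can compute in polynomial time an optimal vertex, and an optimal dual solution supported on inequalities returned by that routine.

**Decoding.** Given a rational $z\ne0$, we first show how to list all $c\in\mathcal C^+$ with $\langle z,c\rangle\ge\tau\|z\|_2$. Put $\hat z(\alpha,y)=\sum_\zeta z(\alpha,\zeta)(-1)^{\zeta\cdot y}$. Then
$$\langle z,c_f\rangle=\sum_\alpha\hat z(\alpha,f(\alpha)),\qquad\sum\hat z^2=q\|z\|_2^2 .$$
Choose a rational $h$ between $\|z\|_2/(2q)$ and $\|z\|_2/q$, and let $W=\lfloor\max(\hat z,0)/h\rfloor\le2q^{3/2}$. Every word $c_f$ that we seek satisfies
$$\sum_\alpha W(\alpha,f(\alpha))\ge\frac{(\tau-1)\|z\|_2}h>\frac{\sqrt{2rq}\,\|z\|_2}h\ge\Big(2r\sum W^2\Big)^{1/2}.$$
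Weighted decoding with $k=2r$ therefore finds it.

**The polytope.** Define
$$\mathcal E=\{x:\langle g,x\rangle\le m\tau\text{ for all }g\in\mathbb Z^m\text{ with }\|g\|_2\le m\},$$
$$\mathcal B=\{x\in\mathcal E:|\langle x,c\rangle|\le\beta\text{ for all }c\in\mathcal C^+\}.$$
For nonzero $x\in\mathcal E$, let $g$ be $mx/\|x\|_2$ rounded coordinatewise towards zero. Then $(m-\sqrt m)\|x\|_2\le\langle g,x\rangle\le m\tau$, so $\|x\|_2\le2\tau$. There are $e^{O(m\log m)}$ inequalities, and hence $e^{O(m^2\log m)}$ vertices.

**Separation.** A violated inequality of $\mathcal E$ can be found by dynamic programming over the coordinates of $g$ and the budget $\sum_ig_i^2\le m^2$. If $x\in\mathcal E$ violates an inequality of $\mathcal B$, then $|\langle x,c\rangle|>2\tau^2\ge\tau\|x\|_2$ for some $c\in\mathcal C^+$. Decoding $x$ and $-x$ finds that word.

**Words that beat the polytope.** Given $z$, compute an optimal vertex, its value $\mathrm{OPT}$, and an optimal dual solution. The dual solution writes
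$$z=z_0+\sum_{c\in\mathcal L}\nu_cc,\qquad z_0=\sum_gy_g\,g,\quad y_g\ge0,$$
where $\mathcal L\subset\mathcal C^+$ has polynomial size and
$$\mathrm{OPT}\ge m\tau\sum_gy_g+\beta\sum_c|\nu_c|\ge\tau\|z_0\|_2+\beta\sum_c|\nu_c| .$$
Distinct words have inner product in $[0,\beta]$, so every $c'\in\mathcal C\setminus\mathcal L$ satisfies
$$\langle z,c'\rangle\le\langle z_0,c'\rangle+\beta\sum_c|\nu_c| .$$
If $\langle z,c'\rangle>\mathrm{OPT}$, it follows that $\langle z_0,c'\rangle>\tau\|z_0\|_2$, and in particular $z_0\ne0$. Thus every word that beats $\mathcal B$ either lies in $\mathcal L$ or is found by decoding $z_0$. ∎
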